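# Inertial proximal alternating minimization beyond momentum one half for definable nonconvex and nonsmooth problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inertial proximal alternating minimization for $L(x,y)=f(x)+R(x,y)+g(y)$, where $f,g$ are proper and lower semicontinuous, $\nabla R$ is Lipschitz on bounded sets, and $L$ is bounded below. In this generality, the convergence theorems known to us require a safeguard or a momentum below $1/2$. We pass this bound for every objective that is semialgebraic or, more generally, definable in an o-minimal structure.

Let the step sizes lie between two positive constants. Let $\kappa$ be the upper one times the Lipschitz constant of $\nabla_xR$ in $y$, and assume $\kappa<1$. Then bounded sequences have finite length and converge to a critical point for momentum in $[0,\frac12+\eta]$. The margin $\eta>0$ is small and depends on $L$, $\kappa$ and the ratio of the step size bounds. Its order $N^{-2}$ in a complexity index $N$ of $L$ is optimal.

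Suppose also that the parameters are constant and common to both blocks, and that the inertial direction averages past steps with a long enough, problem-dependent memory. Then the conclusion holds for every momentum in $[0,1/(1+\kappa))$, and in $[0,1-\kappa/2)$ when $R$ is quadratic. The last bound cannot be increased. Both results fail under the Kurdyka–Łojasiewicz property alone.

**Keywords:** nonconvex nonsmooth optimization; proximal alternating minimization; inertia; o-minimal structure; Kurdyka–Łojasiewicz inequality

## 1 Introduction

Many models in signal processing, statistics and learning couple two nonsmooth, nonconvex terms through a smooth one. They lead to the problem

$$\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} L(x,y)=f(x)+R(x,y)+g(y).\tag{1}$$

For instance, the choice $R=\frac\rho2\|x-y\|^2$ relaxes the minimization of $f+g$.

Attouch, Bolte, Redont and Soubeyran [1] proved the convergence of proximal alternating minimization for (1) under the Kurdyka–Łojasiewicz (KL) property. Zhang and He [2] added inertial terms in the spirit of [3]. Writing $z_k=(x_k,y_k)$ and $u_k=(u_k^x,u_k^y)$, we study the scheme

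$$x_{k+1}\in\operatorname*{argmin}_x\Big\{L(x,y_k)+\frac1{2\lambda_k}\|x-x_k\|^2-\alpha_k\langle x,u_k^x\rangle\Big\},\tag{2}$$

$$y_{k+1}\in\operatorname*{argmin}_y\Big\{L(x_{k+1},y)+\frac1{2\mu_k}\|y-y_k\|^2-\beta_k\langle y,u_k^y\rangle\Big\},\tag{3}$$

$$u_{k+1}=(1-\nu)u_k+\nu(z_{k+1}-z_k),\tag{4}$$

where $\nu\in(0,1]$, $z_0\in\operatorname{dom}L$, and $u_0$ is arbitrary. We call $\lambda_k\alpha_k$ and $\mu_k\beta_k$ the momenta. The algorithm of [2] is the case $\nu=1$, $\alpha_k,\beta_k\le0$, because the inertial term there has the opposite sign. For $\nu<1$ the inertial direction is an exponential average of past steps, a filter of the kind used in quasi-hyperbolic momentum [4].

The main theorem of [2] gives finite length and convergence of bounded sequences when an auxiliary function is KL and the momenta stay uniformly below $1/2$ in absolute value. For general nonconvex nonsmooth terms, the same bound appears in inertial forward–backward methods [5], iPALM [6], and the block frameworks [7, 8]. László [9] covers the whole interval $(-\frac12,\frac12)$ for one block. The conditions for multi-step inertia in [10] likewise keep the total weight below $1/2$. Larger values are available when the nonsmooth term is convex [6, 9, 11], or when steps that fail a descent test are rejected, as recently in [12]. We use neither convexity nor a descent test.

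Our standing assumptions are the following.

- (H1) $f$ and $g$ are proper and lower semicontinuous.
- (H2) $R$ is $C^1$, and $\nabla R$ is Lipschitz on bounded sets.
- (H3) $\inf L>-\infty$.
- (H4) $\tau/\Lambda\le\lambda_k,\mu_k\le\tau$ for some $\tau>0$ and $\Lambda\ge1$.
- (H5) $-\frac12+\gamma\le\tau\alpha_k,\tau\beta_k\le\frac12+\eta$ for some $\gamma\in(0,1]$ and $\eta\in\mathbb R$.

Throughout, $\kappa\ge0$ denotes a number such that

$$\tau\|\nabla_xR(x_{k+1},y_{k+1})-\nabla_xR(x_{k+1},y_k)\|\le\kappa\|y_{k+1}-y_k\|\quad\text{for all }k.\tag{5}$$

By (H2), such a number exists for each bounded sequence. For $R=\frac\rho2\|x-y\|^2$ one can take $\kappa=\tau\rho$. Put

$$\bar\theta=\begin{cases}1-\kappa/2&\text{if $R$ is quadratic and }\kappa\ge\tau\|\nabla^2_{xy}R\|,\\ 1/(1+\kappa)&\text{otherwise.}\end{cases}$$

The classical range is $\eta<0$. For definable $L$ and $\kappa<1$, we prove that bounded sequences converge with finite length in two further situations.

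1. The number $\eta$ is nonnegative and below a positive bound depending on $L,\kappa,\Lambda,\gamma$. This holds for every $\nu$, including $\nu=1$.
2. The step sizes equal $\tau$, the momenta equal a fixed $\theta\in[\frac12,\bar\theta)$, and $\nu$ is small enough. Since $\bar\theta\to1$ as $\kappa\to0$, this approaches the range known for convex nonsmooth terms.

The proof uses the usual key function $H$, the objective plus a kinetic term [2, 5, 11]. Beyond momentum $1/2$, the usual one-step estimate for $H$ fails on nearly uniform motion. We show that the graph of the subdifferential of a definable function splits into boundedly many classes, on each of which the convex subgradient inequality almost holds. A trajectory must revisit these classes, and each return yields a decrease that the one-step estimate misses.

The geometric inputs are the quasi-convex decomposition of Kurdyka and Parusiński [13] and the idea behind the projection formula of [14]. Definable geometry has also been applied to discrete subgradient sequences by Lai and Song [15]. Our rotating counterexamples are in the spirit of the roots-of-unity cycles of [16].

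Section 2 collects the tools. Section 3 proves the convergence theorem and examines its sharpness, and Section 4 concludes.

## 2 Preliminaries

Let $\phi:\mathbb R^p\to(-\infty,\infty]$ be proper and lower semicontinuous. For $z\in\operatorname{dom}\phi$, the *Fréchet subdifferential* $\hat\partial\phi(z)$ consists of the vectors $v$ with
$$\phi(z')\ge\phi(z)+\langle v,z'-z\rangle+o(\|z'-z\|).$$
The *limiting subdifferential* $\partial\phi(z)$ consists of the limits of $v_i\in\hat\partial\phi(z_i)$ with $z_i\to z$ and $\phi(z_i)\to\phi(z)$. A point $z$ is *critical* if $0\in\partial\phi(z)$. We write $\iota_X$ for the indicator function of a set $X$.

**Definition 2.1** (see [1, 17]) The function $\phi$ has the *KL property* at $\bar z\in\operatorname{dom}\partial\phi$ if there are $\zeta>0$ and a continuous concave $\varphi:[0,\zeta)\to[0,\infty)$, of class $C^1$ on $(0,\zeta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that

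$$\varphi'(\phi(z)-\phi(\bar z))\operatorname{dist}(0,\partial\phi(z))\ge1\tag{6}$$

for all $z$ near $\bar z$ with $0<\phi(z)-\phi(\bar z)<\zeta$. It has *exponent* $q\in[0,1)$ at $\bar z$ if $\varphi(s)$ can be taken proportional to $s^{1-q}$. It is a *KL function* if it has the property throughout $\operatorname{dom}\partial\phi$.

**Lemma 2.1** ([17, Lemma 6]) *Suppose that $\phi$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then there is one pair $\zeta,\varphi$ such that (6) holds for all $\bar z\in\Omega$ and all $z$ sufficiently close to $\Omega$ with $0<\phi(z)-\phi(\bar z)<\zeta$.*

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix one. Its members, and the functions whose graphs belong to it, are called *definable*. Sets described by first-order formulas in definable data are definable. We use three known facts.

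- (D1) A proper lower semicontinuous definable function is a KL function [1, 14].
- (D2) The domain of a definable function is a finite disjoint union of definable embedded $C^1$ submanifolds, on each of which the function is $C^1$ [18, Chapter 7].
- (D3) For each definable family $(X_t)$ of bounded subsets of $\mathbb R^p$, there are $J$ and $C_0$ such that every $X_t$ is a union of at most $J$ sets that are $C_0$-quasi-convex [13, Section 1].

Here a set is *$C_0$-quasi-convex* if any two of its points $z,z'$ are joined within it by a continuous, piecewise $C^1$ arc of length at most $C_0\|z-z'\|$.

The next notion measures the complexity of the objective.

**Definition 2.2** For $\varepsilon>0$, the *index* $N_\phi(\varepsilon)$ is the least integer $N\ge1$ with the following property, or $\infty$ if there is none. For every $V>0$, every finite family of pairs $(z,v)$ with $v\in\hat\partial\phi(z)$ and $\|v\|\le V$ can be colored with $N$ colors so that any two pairs $(z,v),(z',v')$ of the same color satisfy

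$$\phi(z)-\phi(z')\ge\langle v',z-z'\rangle-\varepsilon V\|z-z'\|.\tag{7}$$

Multiplying $\phi$ by a positive constant does not change the index.

**Lemma 2.2** *Let $\varepsilon>0$.*

- (i) *If $\phi$ is the minimum of $M$ extended-valued convex functions, then $N_\phi(\varepsilon)\le M$.*
- (ii) *If $\phi$ is definable, then $N_\phi(\varepsilon)<\infty$.*

*Proof* (i) Let $\phi=\min_i\phi_i$, and color $(z,v)$ by an index $i$ with $\phi(z)=\phi_i(z)$. Since $\phi_i\ge\phi$, we have $v\in\hat\partial\phi_i(z)$. The subgradient inequality for $\phi_i$ gives (7).

(ii) For each submanifold $\Gamma$ given by (D2), the bounded sets

$$X^\Gamma_{w,\sigma,b}=\{z\in\Gamma:\ \|z\|\le b\ \text{ and }\ \|v-w\|\le\sigma\text{ for some }v\in\hat\partial\phi(z)\}$$

form a definable family with parameters $(w,\sigma,b)$. Choose $J$ and $C_0$ in (D3) for all these finitely many families at once.

Let $z,z'$ lie in one quasi-convex piece of $X^\Gamma_{w,\sigma,b}$, and join them by an arc $c$ as in (D3). Since $c$ lies in $\Gamma$, the function $\phi\circ c$ is continuous and piecewise $C^1$. If $c$ is $C^1$ near $t$ and $v\in\hat\partial\phi(c(t))$, then
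$$\phi(c(t+s))-\phi(c(t))\ge s\langle v,c'(t)\rangle+o(|s|)$$
for both signs of $s$. Hence $(\phi\circ c)'(t)=\langle v,c'(t)\rangle$. Choosing $v$ within $\sigma$ of $w$ gives $|(\phi\circ c)'-\langle w,c'\rangle|\le\sigma\|c'\|$, and integration yields

$$|\phi(z)-\phi(z')-\langle w,z-z'\rangle|\le C_0\sigma\|z-z'\|.\tag{8}$$

Now take a finite family as in Definition 2.2, and let $b$ bound the norms of its points $z$. Put $\sigma=\varepsilon V/(C_0+1)$. The ball of radius $V$ is covered by a number of balls of radius $\sigma$ that does not depend on $V$. Color $(z,v)$ by three data: the center $w$ of one such ball containing $v$, the submanifold $\Gamma$ containing $z$, and one piece of $X^\Gamma_{w,\sigma,b}$ containing $z$. The number of colors is bounded independently of $V$ and of the family. Inequality (7) follows from (8) and $\|v'-w\|\le\sigma$. □

We also need a combinatorial fact. Fix an integer $K\ge2$, and suppose that some of the elements of an interval of integers are colored. For a subinterval $I$, let $I^-$ and $I^+$ consist of its first and last $\lfloor|I|/K\rfloor$ elements. Call $I$ *balanced* if every color occurring in $I$ occurs in both $I^-$ and $I^+$.

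**Lemma 2.3** *Fix $K$ and the number $N$ of colors. In any interval with at most $T$ elements, disjoint balanced subintervals cover all but at most $t_N(T)$ elements, where $t_N(T)/T\to0$ as $T\to\infty$.*

*Proof* We use induction on $N$. An interval without colors is balanced, so $t_0=0$. For $N\ge1$, proceed as follows. If the current interval is balanced, keep it and stop. If it has fewer than $K$ elements, discard it and stop. Otherwise one of its two end segments misses a color. Cut that segment off, apply the induction hypothesis to it, and continue with the rest.

Each cut multiplies the length by at most $1-1/(2K)$, so there are at most $2K\log T$ cuts. We can therefore take $t_N(T)=K+2Kt_{N-1}(T)\log T$, which is a polynomial in $\log T$. □

## 3 Convergence of the algorithm

We assume (H1)–(H5) throughout. The subproblems (2) and (3) are proper, lower semicontinuous and coercive, so they have solutions. Let $(z_k,u_k)$ be any sequence generated by (2)–(4) and satisfying (5). Set

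$$\Phi=\tau L,\qquad d_k=(d_k^x,d_k^y)=z_k-z_{k-1},$$
$$\Theta_k=\operatorname{diag}(\tau\alpha_kI,\tau\beta_kI),\qquad P_k=\operatorname{diag}\Big(\frac\tau{\lambda_k}I,\frac\tau{\mu_k}I\Big).$$

Then $I\preceq P_k\preceq\Lambda I$. We distinguish three conditions.

- (C1) $\eta<0$.
- (C2) $\kappa<1$, the index $N=N_L(\delta)$ is finite for $\delta=\dfrac{1-\kappa}{24\Lambda}$, and $0\le\eta<\dfrac{\gamma\delta^2}{4(N+1)^2}$.
- (C3) $\kappa<1$, $N_L(\varepsilon)<\infty$ for all $\varepsilon>0$, $\lambda_k=\mu_k=\tau$, $\tau\alpha_k=\tau\beta_k=\theta\in[\frac12,\bar\theta)$, and $\nu\le\nu_0$.

The number $\nu_0>0$ is chosen in the proof of Lemma 3.4. It depends only on $L$, $\theta$ and $\bar\theta$.

### 3.1 Sufficient decrease over several steps

**Lemma 3.1** *For all $k\ge0$,*

$$\Phi(z_k)-\Phi(z_{k+1})\ge\tfrac12\|d_{k+1}\|^2-\langle\Theta_ku_k,d_{k+1}\rangle,\tag{9}$$

$$v_{k+1}:=\Theta_ku_k-P_kd_{k+1}+(e_{k+1},0)\in\hat\partial\Phi(z_{k+1}),\tag{10}$$

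*where $e_{k+1}=\tau\big(\nabla_xR(x_{k+1},y_{k+1})-\nabla_xR(x_{k+1},y_k)\big)$ satisfies $\|e_{k+1}\|\le\kappa\|d^y_{k+1}\|$.*

*Proof* Compare $x_{k+1}$ with $x_k$ in (2), and $y_{k+1}$ with $y_k$ in (3). Adding the two inequalities and using $P_k\succeq I$ gives (9). Fermat's rule for (2) and (3), together with the inclusion $\hat\partial f(x)\times\hat\partial g(y)+\nabla R(x,y)\subset\hat\partial L(x,y)$, gives (10). The last bound is (5). □

Define the key function and its values by

$$H(z,u)=\Phi(z)+\frac a{2\nu}\|u\|^2,\qquad H_k=H(z_k,u_k),$$

with $a=\frac12$ under (C1) or (C2), and $a=\theta$ under (C3). We will find an integer $T\ge1$ and $c>0$ such that

$$H_k-H_{k+T}\ge cB_k^2\quad\text{for all }k,\qquad\text{where }B_k^2=\|u_k\|^2+\sum_{j=k+1}^{k+T}\|d_j\|^2.\tag{11}$$

**Lemma 3.2** *Property (11) holds with $T=1$ under (C1), and with $T=N+1$ under (C2).*

*Proof* By (4) and convexity of the squared norm,

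$$\frac1{4\nu}\big(\|u_l\|^2-\|u_{l+1}\|^2\big)\ge\frac14\big(\|u_l\|^2-\|d_{l+1}\|^2\big).\tag{12}$$

Add this to (9), and apply in each block the identity
$$\tfrac14\|u\|^2+\tfrac14\|d\|^2-t\langle u,d\rangle=\tfrac{1+2t}8\|d-u\|^2+\tfrac{1-2t}8\|d+u\|^2.$$
By (H5), we obtain

$$H_l-H_{l+1}\ge\frac\gamma4\|d_{l+1}-u_l\|^2-\frac\eta4\|d_{l+1}+u_l\|^2.\tag{13}$$

Under (C1), this gives (11) with $c=\frac12\min\{\gamma,-\eta\}$.

Assume (C2), and note that $\eta\le\delta\le1/24$. Let $d=(d^x,d^y)$ be a vector of largest norm $D$ in the list $u_k,d_{k+1},\dots,d_{k+T}$. The vectors $u_k,\dots,u_{k+T}$ are convex combinations of this list. Hence the last term in (13) is at least $-\eta D^2$ for $k\le l<k+T$. We claim that

$$H_k-H_{k+T}\ge\Big(\frac{\gamma\delta^2}{4T}-\eta T\Big)D^2.\tag{14}$$

The bracket is positive by (C2), and $B_k^2\le(T+1)D^2$, so (14) implies (11). We may assume $D>0$.

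*Case 1: some member of the list is farther than $\delta D$ from $d$.* By (4),
$$d_{j+1}=u_k+\nu\sum_{l=k}^{j-1}(d_{l+1}-u_l)+(d_{j+1}-u_j).$$
So the difference of two members of the list is a combination of the $T$ vectors $d_{l+1}-u_l$ with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives $\sum_{l=k}^{k+T-1}\|d_{l+1}-u_l\|^2\ge\delta^2D^2/T$. Summing (13) proves (14).

*Case 2: all members of the list are within $\delta D$ of $d$.* The same then holds for $u_k,\dots,u_{k+T}$. For $k<j\le k+T$, formula (10) gives $\|v_j\|\le3\Lambda D$ and

$$\begin{aligned}\langle v_j,d\rangle&\le\big(\tfrac12+\eta+\delta\big)D^2-(1-\Lambda\delta)D^2+\kappa(\|d^y\|+\delta D)\|d^x\|\\&\le\Big(-\frac{1-\kappa}2+\eta+3\Lambda\delta\Big)D^2\le-8\Lambda\delta D^2.\end{aligned}$$

Color the $N+1$ pairs $(z_j,v_j)$ as in Definition 2.2, with $\varepsilon=\delta$ and $V=3\Lambda D$. Two indices $i<j$ have the same color. Since $z_j-z_i=\sum_{l=i+1}^jd_l$, inequality (7) yields

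$$\begin{aligned}\Phi(z_i)-\Phi(z_j)&\ge\sum_{l=i+1}^j\big(-\langle v_j,d\rangle-\|v_j\|\|d_l-d\|-3\Lambda\delta D\|d_l\|\big)\\&\ge2\delta(j-i)D^2.\end{aligned}$$

For $i\le l<j$, the right side of (12) is at least $\frac14((1-\delta)^2-1)D^2\ge-\delta D^2/2$. Therefore $H_i-H_j\ge\delta D^2\ge\gamma\delta^2D^2/(4T)$. By (13), each remaining step contributes at least $-\eta D^2$. This proves (14). □

Under (C3), one repeated color is not enough, because the loss in (13) is no longer small. We bound the total displacement instead. Put

$$s_j=\Phi(z_{j-1})-\Phi(z_j)+\theta\langle u_{j-1},d_j\rangle,$$

so that $s_j\ge\frac12\|d_j\|^2$ by (9). For a window $W=\{k+1,\dots,k+T\}$, let

$$S=\sum_{j\in W}s_j,\qquad r=\big(\|u_k\|^2+S/T\big)^{1/2}.$$

Then

$$\sum_{j\in W}\|d_j\|^2\le2Tr^2,\qquad\sum_{j\in W}\|d_j\|\le2Tr,\qquad\|u_j-u_k\|\le3\nu Tr\quad(j\in W).\tag{15}$$

The last bound follows from $u_j-u_k=(1-\nu)(u_{j-1}-u_k)+\nu(d_j-u_k)$.

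The one-step estimate only gives $\|z_{k+T}-z_k\|\le\sqrt{2TS}$. The next lemma replaces the factor $2$ by $1/\bar\theta$, up to a small error.

**Lemma 3.3** *Assume (C3), apart from the restriction on $\nu$. For each $\varepsilon>0$ there are $T$ and $\nu_1\in(0,\frac1{3T}]$, depending only on $L$ and $\varepsilon$, such that for $\nu\le\nu_1$ and all $k$,*

$$\|z_{k+T}-z_k\|\le\sqrt{TS/\bar\theta}+\varepsilon Tr.$$

*Proof* We may assume $r>0$. The integers $A\ge2$ and $T$ will be fixed at the end. Put $\nu_1=1/(3AT)$, so that $\|u_j-u_k\|\le r/A$ on $W$.

*Step 1: coloring.* Set
$$w_j=\theta u_{j-1}-v_j=d_j-(e_j,0),$$
so that $\|w_j\|\le2\|d_j\|$. Call $j\in W$ *short* if $\|d_j\|\le Ar$. For short $j$ we have $\|v_j\|\le2r+2Ar\le V:=3Ar$.

Color the pairs $(z_j,v_j)$ with $j$ short as in Definition 2.2, with tolerance $A^{-2}$. Refine the coloring by partitioning the ball of radius $V$, so that subgradients of the same color differ by at most $A^{-2}V=3r/A$. The number $N'$ of colors needed depends only on $L$ and $A$.

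Lemma 2.3 with $K=A^4$ gives disjoint balanced intervals $I\subset W$ that cover all but at most $t_{N'}(T)$ indices. For each of them, write

$$Z_I=\sum_{j\in I}d_j,\qquad S_I=\sum_{j\in I}s_j,\qquad U_I=\sum_{j\in I\text{ not short}}\|d_j\|,$$
$$E_I=\frac{8r}A\sum_{j\in I}\|d_j\|+2Ar\sum_{j\in I^-\cup I^+}\|d_j\|.$$

The end segments $I^\pm$ contain at most $2T/A^4$ indices in total. By (15) and Cauchy–Schwarz, the corresponding steps have total length at most $2Tr/A^2$. Also, $\|d_j\|\le\|d_j\|^2/(Ar)$ when $j$ is not short. Thus

$$\sum_IE_I\le\frac{20Tr^2}A,\qquad\sum_IU_I\le\frac{2Tr}A.\tag{16}$$

*Step 2: one balanced interval.* Let $j\in I$ be short. Choose $i\in I^-$ and $i'\in I^+$ with the color of $j$, and put $Y=z_{i'}-z_i$. Use $s_l\ge0$, inequality (7), and the bounds $\|v_{i'}-v_j\|\le3r/A$ and $\|u_{l-1}-u_{j-1}\|\le2r/A$. They give

$$\begin{aligned}S_I&\ge\Phi(z_i)-\Phi(z_{i'})+\theta\sum_{l=i+1}^{i'}\langle u_{l-1},d_l\rangle\\&\ge\langle w_j,Y\rangle-\frac{8r}A\sum_{l\in I}\|d_l\|\ \ge\ \langle w_j,Z_I\rangle-E_I.\end{aligned}$$

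The last inequality holds because $\|w_j\|\le2Ar$ and $Z_I-Y$ is a sum of steps with indices in $I^-\cup I^+$.

For the other indices $j\in I$, use $\langle w_j,Z_I\rangle\le2\|d_j\|\|Z_I\|$. Summing over $I$, we obtain

$$\|Z_I\|^2-\Big\langle\sum_{j\in I}e_j,Z_I^x\Big\rangle\le|I|(S_I+E_I)+2U_I\|Z_I\|.$$

In general, the inner product on the left is at most
$$\kappa\sum_{j\in I}\|d_j^y\|\sum_{j\in I}\|d_j^x\|\le\frac{\kappa|I|}2\sum_{j\in I}\|d_j\|^2\le\kappa|I|S_I.$$
In the quadratic case of the definition of $\bar\theta$, we have $\sum_{j\in I}e_j=\tau\nabla^2_{xy}R\,Z_I^y$, so the inner product is at most $\frac\kappa2\|Z_I\|^2$. In both cases,
$$\bar\theta\|Z_I\|^2\le|I|(S_I+E_I)+2U_I\|Z_I\|.$$
Since $\bar\theta>\frac12$, it follows that
$$\|Z_I\|\le\sqrt{|I|S_I/\bar\theta}+\sqrt{2|I|E_I}+4U_I.$$

*Step 3: summation.* Sum over $I$ and add the uncovered steps. By Cauchy–Schwarz, (15) and (16),

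$$\|z_{k+T}-z_k\|\le\sqrt{TS/\bar\theta}+\Big(\sqrt{\frac{40}A}+\frac8A+\sqrt{\frac{2t_{N'}(T)}T}\Big)Tr.$$

Choose first $A$ and then $T$ so that the bracket is at most $\varepsilon$. □

**Lemma 3.4** *There is $\nu_0>0$, depending only on $L,\theta,\bar\theta$, such that (11) holds under (C3).*

*Proof* Put $\xi=\sqrt{\theta/\bar\theta}<1$ and $\varepsilon=(1-\xi)/16$. Take $T$ and $\nu_1$ from Lemma 3.3, and let
$$\nu_0=\min\Big\{\nu_1,\frac{1-\xi}{192T}\Big\}.$$
Expanding $\|u_j\|^2$ by means of (4) gives the identity

$$H_{j-1}-H_j=s_j+\theta\|u_{j-1}\|^2-2\theta\langle u_{j-1},d_j\rangle-\frac{\theta\nu}2\|d_j-u_{j-1}\|^2.$$

Sum it over $W$, and replace $u_{j-1}$ by $u_k$ in the second and third terms. By (15), these replacements cost at most $6\nu T^2r^2$ and $12\nu T^2r^2$. Since $\|u_{j-1}\|\le2r$, the last terms cost at most $6\nu Tr^2$. Hence

$$H_k-H_{k+T}\ge S+\theta T\|u_k\|^2-2\theta\|u_k\|\|z_{k+T}-z_k\|-24\nu T^2r^2.$$

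Now apply Lemma 3.3, together with
$$2\theta\|u_k\|\sqrt{TS/\bar\theta}\le\xi\big(S+\theta T\|u_k\|^2\big),\qquad S+\theta T\|u_k\|^2\ge\tfrac12Tr^2.$$
This yields

$$H_k-H_{k+T}\ge\Big(\frac{1-\xi}2-2\varepsilon-24\nu T\Big)Tr^2\ge\frac{1-\xi}4Tr^2.$$

Finally, $B_k^2\le\|u_k\|^2+2S\le2Tr^2$. □

### 3.2 Subgradient estimate and cluster points

**Lemma 3.5** *Suppose that (11) holds and $(z_k)$ is bounded. Let $\Omega$ be the set of cluster points of $(z_k)_{k\in T\mathbb N}$. Then:*

- (i) *$\|u_{k+T}\|\le B_k$ and $\|v_{k+T}\|\le CB_k$ for some constant $C$;*
- (ii) *along $T\mathbb N$, $H_k$ decreases to a finite limit $\Phi^*$, and $\Phi(z_k)\to\Phi^*$;*
- (iii) *every $z^*\in\Omega$ is critical and satisfies $\Phi(z^*)=\Phi^*$.*

*Proof* The vectors $u_k,\dots,u_{k+T}$ are convex combinations of $u_k,d_{k+1},\dots,d_{k+T}$, so their norms are at most $B_k$. Together with (10), this proves (i).

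By (11) and (H3), $H_k$ decreases to a finite limit along $T\mathbb N$, and $B_k\to0$ along $T\mathbb N$. Hence the full sequences $d_j$, $u_j$ and $v_j$ tend to zero, and (ii) follows.

Let $z_{k_i}\to z^*=(x^*,y^*)$ with $k_i\in T\mathbb N$. Then also $z_{k_i-1}\to z^*$. Comparing $x_{k_i}$ with $x^*$ in (2) gives $\limsup f(x_{k_i})\le f(x^*)$, so $f(x_{k_i})\to f(x^*)$ by lower semicontinuity. The same argument applies to $g$. Thus $\Phi(z_{k_i})\to\Phi(z^*)$, and $\Phi(z^*)=\Phi^*$. Since $v_{k_i}\to0$, we get $0\in\partial\Phi(z^*)$. □

### 3.3 Finite length of the iterates

The last step adapts the KL argument of [1, 17], and the rate argument of [19], to inequality (11).

**Theorem 3.1** (Convergence) *Assume (H1)–(H5) and one of (C1), (C2), (C3). Suppose that $L$ is a KL function and $(z_k)$ is bounded. Then:*

- (i) $\sum_k\|z_{k+1}-z_k\|<\infty$;
- (ii) *$z_k$ converges to a critical point $z^*$ of $L$;*
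- (iii) *if $L$ has exponent $q$ at $z^*$, the convergence is R-linear when $q\le\frac12$, and $\|z_k-z^*\|=O(k^{-(1-q)/(2q-1)})$ when $q>\frac12$.*

*Proof* Lemmas 3.2 and 3.4 give (11). Let $k$ run through $T\mathbb N$, and put
$$h_k=H_k-\Phi^*\ge0,\qquad\Delta_k=h_k-h_{k+T}\ge cB_k^2.$$
If some $h_k$ vanishes, the iterates are eventually constant, and Lemma 3.5 finishes the proof. So assume that all $h_k$ are positive.

By Lemma 3.5(i), there are $C_1,C_2>0$ with

$$h_k\le\Phi(z_{k+T})-\Phi^*+C_1\Delta_k,\qquad\|v_{k+T}\|\le C_2\sqrt{\Delta_k}.$$

Thus either $h_k\le2C_1\Delta_k$ or $\Phi(z_{k+T})-\Phi^*\ge h_k/2$.

The set $\Omega$ is nonempty and compact, and $\operatorname{dist}(z_k,\Omega)\to0$. Take $\varphi$ from Lemma 2.1, applied to $\Phi$ and $\Omega$. In the second alternative, (6) and the monotonicity of $\varphi'$ give, for large $k$,
$$1\le\varphi'\big(\Phi(z_{k+T})-\Phi^*\big)\|v_{k+T}\|\le C_2\varphi'(h_k/2)\sqrt{\Delta_k}.$$

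Define the concave function $\psi(s)=2\sqrt{2C_1s}+2C_2\varphi(s/2)$. In both alternatives,

$$\psi'(h_k)\sqrt{\Delta_k}\ge1\tag{17}$$

for large $k$. Consequently
$$\sqrt c\,B_k\le\sqrt{\Delta_k}\le\psi'(h_k)\Delta_k\le\psi(h_k)-\psi(h_{k+T}).$$
Since $\sum_{j=k+1}^{k+T}\|d_j\|\le\sqrt T\,B_k$, summation gives

$$\sum_{j>k}\|d_j\|\le\sqrt{T/c}\;\psi(h_k).\tag{18}$$

This proves (i), and (ii) follows from Lemma 3.5(iii).

For (iii), we now know that $\Omega=\{z^*\}$, so we may take $\varphi(s)$ proportional to $s^{1-q}$. Let $\bar q=\max\{q,\frac12\}$. Then (17) gives $h_k-h_{k+T}\ge c'h_k^{2\bar q}$ for some $c'>0$ and all large $k$.

If $\bar q=\frac12$, then $h_k$ decays geometrically. Otherwise, convexity of $s\mapsto s^{1-2q}$ gives $h_{k+T}^{1-2q}-h_k^{1-2q}\ge(2q-1)c'$, so $h_k=O(k^{-1/(2q-1)})$. Both rates follow from (18), because $\psi(h_k)=O(h_k^{1-\bar q})$. □

**Corollary 3.1** *Let $L$ be definable and satisfy (H1)–(H3), and fix $\kappa\in[0,1)$. The conclusions of Theorem 3.1 hold for every bounded sequence satisfying (5) in each of the following cases.*

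- (i) *(H4) and (H5) hold with $\eta\le\eta_0$, where $\eta_0=\eta_0(L,\kappa,\Lambda,\gamma)>0$, and $\nu\in(0,1]$ is arbitrary.*
- (ii) *$\lambda_k=\mu_k=\tau$, $\tau\alpha_k=\tau\beta_k=\theta\in(-\frac12,\bar\theta)$, and $\nu\le\nu_0$, where $\nu_0=\nu_0(L,\theta,\bar\theta)>0$.*

*Proof* Combine Theorem 3.1 with (D1) and Lemma 2.2(ii). For $\theta<\frac12$ in (ii), use (C1) and take $\nu_0=1$. □

**Remark 3.1** Theorem 3.1 contains Theorem 3.1 of [2], whose parameters satisfy (H5) with $\eta=-\frac12$. The KL hypothesis in [2] concerns a function $L(z)+c\|z-w\|^2$. At $w=z$, this function has value $L(z)$ and subdifferential $\partial L(z)\times\{0\}$, so that hypothesis implies that $L$ is KL. Case (C1) is the classical range, and the new content is (C2) and (C3).

### 3.4 Sharpness of the conditions

All counterexamples below have $\lambda_k=\mu_k=\tau=1$ and $\alpha_k=\beta_k=\theta$. When only $f$ is specified, we take $R=0$ and $g=\iota_{\{0\}}$, so that $\kappa=0$.

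We begin with a class of problems for which the admissible momentum can be found exactly.

**Proposition 3.1** *Let $\nu=1$ and $M\ge3$. Suppose that each coordinate takes at most $M$ values on $\operatorname{dom}L$, and that*
$$0\le\tau\alpha_k,\tau\beta_k\le\theta<\theta_M:=\frac1{2\cos(\pi/M)}.$$
*Then $(z_k)$ is eventually constant, whatever the value of $\kappa$. At constant momentum $\theta_M$, some problem of this class has a nonconstant periodic sequence.*

*Proof* Let $t_1,\dots,t_J$ be the increments of one coordinate. A string of consecutive increments of the same strict sign has at most $M-1$ terms. The adjacency matrix of a path with $p$ vertices has largest eigenvalue $2\cos(\pi/(p+1))$. Applying this to each maximal string gives
$$\sum_{k=1}^{J-1}\max\{t_kt_{k+1},0\}\le\cos(\pi/M)\sum_{k=1}^Jt_k^2.$$
Since $u_k=d_k$ for $k\ge1$, summing (9) yields
$$\Big(\frac12-\theta\cos\frac\pi M\Big)\sum_{k=1}^J\|d_k\|^2\le\frac12\|d_1\|^2+\Phi(z_1)-\inf\Phi.$$
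Thus $d_k\to0$. As $\operatorname{dom}L$ is finite, the sequence is eventually constant.

Now let $\theta=\theta_M$ and $x_k=\cos((k+\frac12)\pi/M)$. This sequence takes its values in a set $X$ of $M$ points. It satisfies $x_k=\theta(x_{k-1}+x_{k+1})$, so $x_k+\theta(x_k-x_{k-1})=\theta(x_k+x_{k+1})$.

For $f(x)=(\theta-\frac12)x^2+\iota_X(x)$, step (2) therefore projects $(x_k+x_{k+1})/2$ onto $X$. The points $x_k$ and $x_{k+1}$ are equal or adjacent in $X$, so $x_{k+1}$ is one of the minimizers. □

In this cycle, $N_L(\varepsilon)\le M$ by Lemma 2.2(i), while $\theta_M-\frac12\sim\pi^2/(4M^2)$. Hence the order $N^{-2}$ in (C2) is optimal.

**Example 3.1** (The lower bound $-\frac12$) Let $\nu=1$, $\theta=-\frac12$ and $f=\iota_{\{0,1\}}$. The sequence $0,1,0,1,\dots$ satisfies (2), since each step projects $\frac12$ onto $\{0,1\}$. So $\gamma=0$ cannot be allowed in (H5).

In the next two examples we identify $\mathbb R^2$ with $\mathbb C$ and put
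$$\chi=\frac{\nu(e^{\mathrm i\omega}-1)}{e^{\mathrm i\omega}-1+\nu}.$$
If $x_k=e^{\mathrm ik\omega}$ up to a translation, then $u_k^x=\chi e^{\mathrm ik\omega}$ satisfies (4).

**Example 3.2** (The KL property is not enough) Let $f$ be the indicator of the closed set
$$X=\{10M+e^{2\pi\mathrm ij/M}:M\ge3,\ 0\le j<M\}.$$
Then $L$ is a KL function, because it is constant on its domain.

Fix any $\theta\in(\frac12,1)$ and any $\nu\in(0,1]$. With $\omega=2\pi/M$, we have $1+\theta\chi=e^{\mathrm i\theta\omega}+O(\omega^2)$ as $M\to\infty$. Let $x_k=10M+e^{\mathrm ik\omega}$. For large $M$, the unique point of $X$ nearest to $x_k+\theta u_k^x$ is $x_{k+1}$, so the algorithm cycles.

Keeping only the $M$th polygon gives a semialgebraic problem with the same cycle. Thus neither $\eta_0$ nor $\nu_0$ can be chosen independently of $L$.

**Example 3.3** (The role of $\kappa$) Let $f=g$ be the indicator of the unit circle, and let $R=\frac\kappa2|x-y|^2$. This problem is semialgebraic. Put
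$$x_k=e^{\mathrm ik\omega},\qquad y_k=-e^{\mathrm i(k+1/2)\omega},\qquad u_k=\chi z_k.$$
Steps (2) and (3) maximize over the circle the inner products with
$$\kappa y_k+x_k+\theta u_k^x=\varrho x_{k+1}\quad\text{and}\quad\kappa x_{k+1}+y_k+\theta u_k^y=\varrho y_{k+1},$$
respectively, where $\varrho=e^{-\mathrm i\omega}(1+\theta\chi)-\kappa e^{-\mathrm i\omega/2}$. So the algorithm generates this bounded nonconvergent sequence whenever $0<\omega<\pi$ and $\varrho$ is real and positive.

(a) Let $\kappa<1$ and $\theta>1-\kappa/2$. Put $\omega=s\nu$. As $\nu\to0$, uniformly for bounded $s$,
$$\operatorname{Re}\varrho=1-\kappa+O(\nu),\qquad\operatorname{Im}\varrho=\nu s\Big(\frac\theta{1+s^2}-1+\frac\kappa2\Big)+O(\nu^2).$$
The bracket changes sign at some $s>0$. By the intermediate value theorem, a suitable $\omega$ exists for every small $\nu$. Hence the bound $1-\kappa/2$ in (C3) cannot be increased.

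(b) Let $\kappa=\nu=1$. Then $\varrho=(1+\theta)e^{-\mathrm i\omega}-\theta e^{-2\mathrm i\omega}-e^{-\mathrm i\omega/2}$. This number is real when
$$\theta=\frac{2\cos(\omega/2)-1}{2\cos(3\omega/2)}=\frac12+\frac7{16}\omega^2+O(\omega^4),$$
and then $\varrho=\frac38\omega^2+O(\omega^4)$, which is positive for small $\omega>0$. So this single problem has a bounded nonconvergent sequence for every $\theta$ slightly above $\frac12$. Corollary 3.1(i) therefore fails at $\kappa=1$.

## 4 Conclusion

For definable problems with $\kappa<1$, bounded sequences of inertial proximal alternating minimization converge at momentum $1/2$ and in a problem-dependent range above it. The order of this margin is optimal, although the constant in (C2) is small and has not been optimized.

With constant parameters and a sufficiently long memory, the admissible momentum extends up to $1/(1+\kappa)$. For quadratic couplings it extends up to the optimal bound $1-\kappa/2$.

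Two questions remain open. We do not know the best bound between $1/(1+\kappa)$ and $1-\kappa/2$ for general couplings. We also do not know the optimal size of $\nu_0$, for which our proof may give a very small value.
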